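# A Short Convergence Proof for Distributed Learning Automata on Acyclic Stochastic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beigy and Meybodi stated that one of their distributed learning automata algorithms finds the shortest path of a stochastic graph with probability close to one when its step length is small. Their proof treats one acyclic graph with five nodes and assumes that a path of smaller mean length is rewarded more often. In this paper we show that the statement is false as printed, and we give a short proof of a corrected statement. It holds on every acyclic graph, under the inequalities between reward probabilities on which the original proof relies, imposed at the thresholds the algorithm eventually uses. The proof consists of one telescoping identity and one second-moment bound. Two counterexamples show that neither the assumption on rewards nor acyclicity can simply be deleted.

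*Keywords:* Distributed learning automata, reward-inaction scheme, stochastic shortest path, submartingale

## 1. Introduction

When the edge lengths of a graph are random and their distributions are unknown, a path of minimum expected length has to be learned from samples. Beigy and Meybodi [1] place a learning automaton at each node and reward a sampled path when its length does not exceed a threshold computed from earlier samples. Their main result, Theorem 1 of [1], concerns their Algorithm 4. It asserts that the probability of converging to the shortest path tends to one as the step length tends to zero.

Earlier work on results of this kind can be summarized as follows. For a single reward-inaction automaton, the classical method bounds the absorption probability by an exponential subregular function [2,3,4]. Lamberton, Pagès and Tarrès [5] give a different proof, with a rate, for two actions. Thathachar and Ramakrishnan [6] treat trees of automata, and Algorithm 4 uses a step rule like theirs. The proof in [1] carries the classical method out for one graph with eight paths, by expanding the drift path by path and then constructing a subregular function. The same plan is followed for a related algorithm in [7]. That paper also mentions earlier work on acyclic networks with decreasing steps; we recall this as Sato's report [8], which we have not been able to consult.

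The theorem of [1] cannot be proved as printed, because it is false. Its proof infers the order of the reward probabilities from the order of the mean lengths, and this inference is invalid. In this paper we establish the following.

1. On every acyclic graph, the conclusion holds if the reward inequalities used in [1] are assumed (Theorem 1). In particular, it holds for a unique shortest path when path lengths have continuous distributions and shorter paths are rewarded strictly more often (Corollary 1).
2. Without an assumption on rewards, the algorithm can converge to the longest path, even on the graph analysed in [1] (Example 1).
3. On a graph with cycles, it can fail even when shorter paths are rewarded strictly more often (Example 2).

The proof needs no enumeration of cases, no subregular function and no differential equation. It uses no result of [1], and its outside tools are the strong law of large numbers and basic martingale theory.

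Section 2 fixes the model, Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Stochastic Graphs, Automata, and Networks of Automata

### 2.1. Stochastic graph

Let $G$ be a directed graph with $n$ nodes, a source $s$ and a destination $d\ne s$. Edge lengths are positive random variables with finite means, drawn afresh at each stage.

A *route* is a walk from $s$ that repeats no node and stops at $d$ or at a node with no unvisited successor. A route that ends at $d$ is a *path*, and there are $r\ge1$ paths. A *prefix* is an initial segment of a route, and $\rho\preceq\pi$ means that $\rho$ is a prefix of $\pi$.

A path $\pi$ has random length $L_\pi$ with mean $\mu_\pi$, and a *shortest* path minimizes $\mu_\pi$. Put $D_\pi(t)=\operatorname{Prob}[L_\pi\le t]$ for a path, and $D_\pi(t)=0$ for any other route.

### 2.2. Learning automata

A reward-inaction automaton draws an action from a probability vector. If it is rewarded with step length $\alpha$, it multiplies the vector by $1-\alpha$ and adds $\alpha$ to the chosen coordinate. Otherwise it does nothing.

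### 2.3. Distributed learning automata

Each node other than $d$ carries an automaton whose actions are its outgoing edges. Let $p_e(k)$ be the probability of edge $e$ at stage $k\ge0$. The initial values are positive and do not depend on the step length.

A route is generated by following the chosen edges from $s$. Edges into visited nodes are disabled while the route is being chosen, and are enabled again before the update.

For a prefix $\rho$, let $P(\rho)$ be the product of the current $p_e$ along $\rho$. In an acyclic graph nothing is ever disabled, so $P(\rho)$ is the probability that the route begins with $\rho$.

We write $\mathcal F_k$ for the history before stage $k$. When $k$ is fixed we omit it and mark updated values by a prime.

## 3. The Algorithm and Its Convergence

At stage $k$, Algorithm 4 of [1] generates a route and rewards it if it is a path whose sampled length is at most the threshold $T_k$. Along a rewarded path $(u_0,\dots,u_l)$, the automaton at $u_j$ uses the step length $a_j$, where

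$$a_0=a\in(0,1),\qquad a_{j+1}=a_j/p'_e,\qquad p'_e=(1-a_j)p_e+a_j,\qquad e=(u_j,u_{j+1}).$$

This recursion also defines $a_l$. We let the algorithm run forever and count every route as a stage. If rewards require a strict inequality, as in the pseudocode of [1], use $<$ in the definition of $D_\pi$; nothing else changes.

Two definitions of the threshold appear in [1], and we cover both. Let $\bar L_\pi(k)$ be the average length observed on $\pi$ so far, with empty averages equal to zero. To each definition we attach a compact set $I$.

- **(A)** $T_k$ is the average of all path lengths observed so far. Here $I=[\min_\pi\mu_\pi,\max_\pi\mu_\pi]$.
- **(B)** $T_k=\nu^{-1}\sum_\pi\bar L_\pi(k)$. Here $I=\{\nu^{-1}\sum_\pi\mu_\pi\}$. Equation (6) of [1] has $\nu=n$, and we also allow $\nu=r$.

The first lemma locates the threshold. It plays the part of Lemmas 1 and 2 of [1].

**Lemma 1.** *For every open set $J\supset I$ and every $\eta>0$, there is $k_0$ such that, for all sufficiently small $a$,*
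$$\operatorname{Prob}[T_k\in J\text{ for all }k\ge k_0]\ge1-\eta .$$

**Proof.** For each path $\pi$, draw in advance a sequence of independent copies of $L_\pi$, and reveal its $j$th term at the $j$th traversal of $\pi$. In (A) and (B), $T_k$ is respectively a convex combination and a fixed linear combination of the $\bar L_\pi(k)$. So there is $\gamma>0$ such that $T_k\in J$ whenever all paths have been traversed and $|\bar L_\pi(k)-\mu_\pi|<\gamma$ for all $\pi$.

By the strong law there is $m$, independent of $a$, such that with probability at least $1-\eta/2$ the average of the first $j$ terms of every sequence is within $\gamma$ of its mean for all $j\ge m$.

If $a=0$, the routes are independent and identically distributed. Hence, for some $k_0$, every path is traversed at least $m$ times before stage $k_0$ with probability greater than $1-\eta/2$. This remains true for small $a$, because the action probabilities in the first $k_0$ stages tend uniformly to their initial values as $a\to0$. ∎

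Now let $G$ be acyclic, fix a path $\pi^*$, and let $q(k)$ be the value of $P(\pi^*)$ at stage $k$. If a prefix $\rho$ ends at a node of $\pi^*$, let $\rho^*$ be the path that follows $\rho$ and then the remainder of $\pi^*$.

We call $\pi^*$ *dominant* if there are $\delta>0$ and an open set $J\supset I$ such that, for all $t\in J$:

- **(D1)** $D_{\pi^*}(t)\ge D_\pi(t)+\delta$ for every route $\pi\ne\pi^*$;
- **(D2)** $D_{\rho^*}(t)\ge D_\pi(t)$ for every prefix $\rho$ ending on $\pi^*$ and every route $\pi\succeq\rho$.

These are the conditions on which [1] relies. Its Lemma 4 uses the inequalities $c_4^*<c_j^*$ for $j\neq4$ and $c_8^*<c_7^*$ between limiting penalty probabilities. On the graph considered there, the first is (D1). The second gives the only case of (D2) that is neither trivial nor implied by (D1).

**Theorem 1.** *Let $G$ be acyclic, let $\pi^*$ be dominant, and run Algorithm 4 with threshold (A) or (B). For every $\epsilon>0$ there is $a^*\in(0,1)$ such that, for all $a\in(0,a^*)$,*
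$$\operatorname{Prob}\Big[\lim_{k\to\infty}q(k)=1\Big]\ge1-\epsilon .$$

**Outline of the proof.** Lemma 2 shows that $q$ has drift at least $a\delta q(1-q)$. Lemma 3 shows that its noise is negligible over any period of order $1/a$. During such a period $q$ is therefore unlikely to fall much below $q(0)$. Since the total expected drift is at most one, $1-q$ must become small.

Both lemmas use a closed form for the step lengths. Put $b=a/(1-a)$. For the edge $e=(u_j,u_{j+1})$ of a rewarded path, the update rule gives

$$\frac{p'_e}{p_e}=\frac{1-a_j}{1-a_{j+1}},\qquad\qquad \frac{a_{j+1}}{1-a_{j+1}}=\frac1{p_e}\cdot\frac{a_j}{1-a_j}. \tag{1}$$

By the second identity, the step length at the end of a prefix $\rho$ is

$$\alpha_\rho=\frac{b}{P(\rho)+b}. \tag{2}$$

In particular, step lengths do not decrease along a path.

**Lemma 2.** *Let $G$ be acyclic and $\pi^*$ dominant. At any stage whose threshold lies in $J$,*
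$$E[q'-q\mid\mathcal F_k]\ge a\delta\,q(1-q).$$

**Proof.** Call a prefix an *entry* if it is $(s)$, or if it ends on $\pi^*$ and its last edge is not an edge of $\pi^*$. Suppose that $\pi=(u_0,\dots,u_l)$ is rewarded, and let $\rho_1\prec\dots\prec\rho_m$ be the entries among its prefixes.

After each entry, $\pi$ follows $\pi^*$ along a maximal run $u_i,\dots,u_j$, possibly with $i=j$. These runs partition the nodes common to $\pi$ and $\pi^*$. By (1), the edges of such a run contribute the factor $(1-a_i)/(1-a_j)$ to $q'/q$.

- If the run is not the last, the edge of $\pi^*$ leaving $u_j$ was not chosen and contributes $1-a_j$. The combined factor is $1-a_i$.
- The last run ends at $d$. By (2), its factor is $(1-a_i)/(1-a_l)=1-a_i+a_iP(\rho_m)/P(\pi)$.

No other edge of $\pi^*$ changes its probability. Define
$$w(\rho_i)=\alpha_{\rho_i}\prod_{j<i}(1-\alpha_{\rho_j})\ge0 .$$
This number depends on $\rho_i$ but not on the rest of $\pi$. Since $\prod_{i\le m}(1-\alpha_{\rho_i})=1-\sum_{i\le m}w(\rho_i)$, multiplying the factors gives

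$$\frac{q'}{q}-1=w(\rho_m)\frac{P(\rho_m)}{P(\pi)}-\sum_{i=1}^m w(\rho_i).$$

Multiply this by $P(\pi)D_\pi$, the probability that $\pi$ is chosen and rewarded, and sum over all paths. Each entry $\rho$ is the last entry of exactly one path, namely $\rho^*$. Also, $P(\rho)$ is the sum of $P(\pi)$ over the routes $\pi\succeq\rho$. Therefore

$$E[q'-q\mid\mathcal F_k]=q\sum_{\text{entries }\rho}w(\rho)\sum_{\text{routes }\pi\succeq\rho}P(\pi)\,\big(D_{\rho^*}-D_\pi\big). \tag{3}$$

Every term is nonnegative by (D2). The entry $(s)$ has $w=a$ and $\rho^*=\pi^*$, so by (D1) it alone contributes at least $a\delta q(1-q)$. ∎

For the five-node graph of [1], identity (3) reduces to Lemma 3 of that paper.

By (2), a rare prefix can produce a step length close to one, however small $a$ is. The next lemma shows that such steps do little harm. Put $S(k)=1/\min_e p_e(k)$.

**Lemma 3.** *Let $G$ be acyclic. For any $\mathcal F_k$-measurable thresholds and any $K\ge 1$,*
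$$V_K:=\sum_{k<K}E\big[(q(k+1)-q(k))^2\big]\le n^2S(0)\,b^{1/n}e^{rbK}.$$

**Proof.** If $\pi$ is rewarded, every step length used is at most $\alpha_\pi$. Hence
$$|q'-q|\le n\alpha_\pi,\qquad S'\le \frac{S}{1-\alpha_\pi}=S\Big(1+\frac b{P(\pi)}\Big).$$
Each of the $r$ paths is rewarded with probability at most $P(\pi)$. The second bound thus gives $E[S'\mid\mathcal F_k]\le(1+rb)S$, and so $E\,S(k)\le S(0)(1+rb)^k$.

By (2) and $P(\pi)\ge S^{-n}$, we have $P(\pi)\alpha_\pi\le b$ and $\alpha_\pi\le\alpha_\pi^{1/n}\le b^{1/n}S$. The first bound thus gives
$$E[(q'-q)^2\mid\mathcal F_k]\le n^2\sum_\pi P(\pi)\alpha_\pi^2\le n^2\,rb\;b^{1/n}S .$$
Take expectations and use $\sum_{k<K}rb(1+rb)^k\le e^{rbK}$. ∎

**Proof of Theorem 1.** Take $k_0$ from Lemma 1 with $\eta=\epsilon/2$. From stage $k_0$ on, replace any threshold outside $J$ by a fixed point of $J$. For small $a$, this changes the run with probability at most $\epsilon/2$. It suffices to show that the modified algorithm fails with probability at most $\epsilon/2$.

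By Lemma 2, $(q(k))_{k\ge k_0}$ is a bounded submartingale. It therefore has an almost sure limit $q(\infty)$, and

$$a\delta\sum_{k\ge k_0}E\big[q(k)(1-q(k))\big]\le1. \tag{4}$$

It follows that $q(\infty)\in\{0,1\}$ almost surely. This first step is standard; see [5, Proposition 2]. The failure probability is thus $f=E[1-q(\infty)]$, and $f\le E[1-q(k)]$ for all $k\ge k_0$.

Fix $h>0$ and let $K=k_0+\lceil h/a\rceil$. Write $\Delta_j=q(j+1)-q(j)$. For $k_0\le k<K$ the drift is nonnegative, so $q(k)\ge q(0)+Z_k$, where
$$Z_k=\sum_{j<k_0}\Delta_j+\sum_{k_0\le j<k}\big(\Delta_j-E[\Delta_j\mid\mathcal F_j]\big).$$
Martingale differences are orthogonal, so $E|Z_k|\le(k_0+1)\sqrt{V_K}$. Consequently
$$E\big[q(k)(1-q(k))\big]\ge q(0)f-(k_0+1)\sqrt{V_K}.$$
Inserting these $\lceil h/a\rceil$ terms into (4) gives
$$q(0)\,f\le\frac1{\delta h}+(k_0+1)\sqrt{V_K}.$$

Choose $h=4/(\delta q(0)\epsilon)$. As $a\to0$ we have $bK\to h$, so $V_K\to0$ by Lemma 3. Hence $f\le\epsilon/2$ for all small $a$. ∎

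**Corollary 1.** *Let $G$ be acyclic, with at least two paths and a unique shortest path $\pi^*$. Suppose that each $D_\pi$ is continuous and that, for all paths $\pi,\pi'$,*
$$\mu_\pi<\mu_{\pi'}\ \Longrightarrow\ D_\pi(t)>D_{\pi'}(t)\quad\text{for all }t\in I. \tag{5}$$
*Then the conclusion of Theorem 1 holds for $\pi^*$.*

**Proof.** Let $\rho$ end on $\pi^*$, and let $\pi\succeq\rho$ be a path other than $\rho^*$. Then $\mu_{\rho^*}<\mu_\pi$. Otherwise, replacing the tail of $\pi^*$ by that of $\pi$ would give a second shortest path.

By (5), $D_{\rho^*}>D_\pi$ on $I$. Taking $\rho=(s)$ also shows that $D_{\pi^*}>0$ on $I$. By continuity, these finitely many strict inequalities hold with a common gap on a neighbourhood of the compact set $I$. Routes that are not paths have $D_\pi=0$, so $\pi^*$ is dominant. ∎

Condition (5) holds, for instance, when the edge lengths are independent gamma variables with a common scale. A path length is then gamma with shape proportional to its mean, and the distribution function at each $t>0$ is strictly decreasing in the shape.

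## 4. Counterexamples

Both examples use independent edge lengths with densities, as the model of [1] allows. Both work for either threshold.

**Example 1 (the assumption on rewards cannot be deleted).** Take the graph analysed in [1]. It has nodes $1,\dots,5$, all edges $(i,j)$ with $i<j$, source $1$ and destination $5$.

Give $(i,j)$ a length uniform on $(0,(j-i)^2)$. Independently, add $100$ with probability $1/2$ to each of $(1,2)$, $(1,3)$ and $(1,4)$, and add $240$ with probability $1/4$ to $(1,5)$.

The eight paths have means $52,53,53,53,54,55,55,68$. The shortest is $(1,2,3,4,5)$, as in [1], and the longest is $(1,5)$. The set $I$ is $[52,68]$, $\{443/5\}$ or $\{443/8\}$, so it lies in $J=(16,100)$.

For $t\in J$ we have $D_{(1,5)}(t)=3/4$, while $D_\pi(t)=1/2$ for every other path. Thus $(1,5)$ satisfies (D1), and (D2) then holds automatically. By Theorem 1, the algorithm converges to the *longest* path with probability tending to one as $a\to0$.

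**Example 2 (acyclicity cannot be deleted from Corollary 1).** Take nodes $s,u,w,v,d,c_1,\dots,c_M$ and edges
$$(s,u),\ (u,w),\ (w,v),\ (v,d),\ (s,v),\ (u,d),\ (v,c_j),\ (c_j,u)\qquad(1\le j\le M).$$
The lengths are gamma with scale $1$. The edges $(s,v)$ and $(u,d)$ have mean $4$, and the others have mean $1$. Initial action probabilities are uniform.

The shortest path is $\pi^*=(s,u,w,v,d)$, with mean $4$. The other paths have mean $5$ or $10$. Condition (5) holds, and $I\subset J=(3,\infty)$. Let $\kappa>0$ be the probability that a gamma variable with shape $10$ and scale $1$ is at most $3$, and fix $M\ge82/\kappa$. We claim that
$$\limsup_{a\to0}\operatorname{Prob}[q(k)\to1]\le 2/3 .$$

**Proof.** No action of $s$, $u$ or $v$ is disabled when that node is active, and the other automata have one action each. So $P(\rho)$ is still the probability of the prefix $\rho$, and (2) applies.

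Modify the thresholds as in the proof of Theorem 1, at the cost of an arbitrarily small probability $\eta$. From stage $k_0$ on, every traversed path is then rewarded with probability at least $\kappa$. Put $x=p_{(u,w)}$ and $K=k_0+\lceil\ln(1/b)/(5b)\rceil$.

*Step 1: edges leaving $s$ or $v$ stay likely until stage $K$.* At most two prefixes end at each of these nodes. For an edge $e$ leaving one of them, (2) therefore gives $E[1/p'_e\mid\mathcal F_k]\le(1+2b)/p_e$. By the maximal inequality for nonnegative supermartingales,
$$\operatorname{Prob}\Big[\min_{k\le K}p_e(k)<\sqrt b\Big]\le\frac{\sqrt b\,(1+2b)^K}{p_e(0)}=O(b^{1/10}).$$

*Step 2: $x$ becomes very small.* Let $\tau$ be the first stage $k\ge k_0$ at which $x>3/4$ or one of the edges in Step 1 has $p_e<\sqrt b$. Consider a stage with $k_0\le k<\tau$.

The prefix $(s,u)$ contributes at most $bx(1-x)$ to the drift of $x$. Each prefix $\rho=(s,v,c_j,u)$ has $P(\rho)\ge b$, and hence $P(\rho)\alpha_\rho\ge b/2$. After such a prefix, choosing $w$ leads to a dead end, while choosing $d$ is rewarded with probability at least $\kappa$. Thus
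$$E[x'\mid\mathcal F_k]\le x-(M\kappa/2-1)\,b\,x(1-x)\le(1-10b)x .$$
In particular, $x$ stopped at $\tau$ is a supermartingale from stage $k_0$ on. Since $E\,x(k_0)\to1/2$, the maximal inequality and Step 1 give $\operatorname{Prob}[\tau>K]\ge1/3-o(1)$. Moreover,
$$E[x(K);\,\tau>K]\le(1-10b)^{K-k_0}\le b^2 .$$

*Step 3: $x$ does not recover.* For $k\ge K$, let $Y(k)=1$ if $(u,w)$ was chosen at one of the stages $K,\dots,k-1$, and let $Y(k)=x(k)/(\kappa a)$ otherwise.

At a visit to $u$, the edge $(u,w)$ is chosen with probability $x$. Given that it is not chosen, $x$ cannot increase, and with probability at least $\kappa$ it is multiplied by at most $1-a$. Since $x+(1-\kappa a)x/(\kappa a)=x/(\kappa a)$, the process $Y$ is a supermartingale.

Hence the probability that $\tau>K$ and $(u,w)$ is chosen at some stage $k\ge K$ is at most $b^2/(\kappa a)=o(1)$. On the rest of the event $\{\tau>K\}$, we have $q(k)\le x(k)\le3/4$ for all $k\ge K$. Since $\eta$ was arbitrary, the claim follows. ∎

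## 5. Conclusion

The convergence theorem of [1] is false for general stochastic graphs. It is true on every acyclic graph under (D1) and (D2), the inequalities on which its original proof relies. In that setting it follows from the drift identity (3) and a second-moment bound.

These conditions are sufficient, and we do not claim that they are necessary in each instance. Example 1 shows that some assumption on rewards is required. Example 2 shows that ordering the rewards by mean length is not enough when the graph has cycles.

## References

1. H. Beigy and M. R. Meybodi, "Utilizing Distributed Learning Automata to Solve Stochastic Shortest Path Problems," *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, vol. 14, pp. 591–615, 2006.
2. M. F. Norman, *Markov Processes and Learning Models*. Academic Press, 1972.
3. S. Lakshmivarahan and M. A. L. Thathachar, "Bounds on the Convergence Probabilities of Learning Automata," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. SMC-6, pp. 756–763, 1976.
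4. K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice-Hall, 1989.
5. D. Lamberton, G. Pagès and P. Tarrès, "When Can the Two-Armed Bandit Algorithm Be Trusted?," *Annals of Applied Probability*, vol. 14, pp. 1424–1454, 2004.
6. M. A. L. Thathachar and K. R. Ramakrishnan, "A Hierarchical System of Learning Automata," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. SMC-11, 1981.
7. M. R. Mollakhalili Meybodi and M. R. Meybodi, "Extended Distributed Learning Automata: A New Method for Solving Stochastic Graph Optimization Problems," arXiv:1308.2772, 2013.
8. T. Sato, "On Some Asymptotic Properties of Learning Automaton Networks," technical report, Tokyo Institute of Technology, 1999 (cited from memory).
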